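# Complexity Analysis of the Modal Split Problem via Hamiltonian Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Modal Split Problem asks where to install public transport in a directed network so that travel time and energy consumption both stay small. Leib, Fritzler and Leithäuser showed that it is NP-complete even with unit lengths, unit demands and a single public mode. By a separate reduction, they also showed that its minimum energy cannot be approximated. We derive both theorems from one short reduction from the directed Hamiltonian cycle problem. The reduction leaves the input graph unchanged, and its analysis counts the passengers crossing a single cut.

## 1 Introduction

A planner with a limited budget has to decide which connections of a transportation network are worth building. In the classical undirected setting, where the sum of all pairwise distances is to be kept small, Johnson, Lenstra and Rinnooy Kan [1] proved this problem NP-complete. Leib, Fritzler and Leithäuser [2] introduced a directed, bicriteria relative, the Modal Split Problem (MSP), in which public vehicles compete with private transport. Their main result [2, Theorem 3.2] is that MSP is NP-complete under strong restrictions on the data. They complement it with an inapproximability theorem [2, Theorem 3.4].

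The proof of the main result in [2], the only earlier one we know of, has three stages. Exact-3-Cover is first encoded in a directed network design instance, which requires a table of routing costs. An exchange argument then makes the solutions symmetric, so that the undirected analysis of [1] can be invoked. Finally, directed network design is reduced to MSP by rerouting fractional private traffic and rounding the resulting travel time. Inapproximability takes a further reduction, from the directed Steiner tree problem.

None of these steps is needed if the budget pays for only as many vehicles as there are nodes. A public network that serves everybody must then be a Hamiltonian cycle, and any other network leaves a cut that can only be crossed privately. The ingredients of this argument are known. The link between Hamiltonian cycles and smallest strongly connected subgraphs is the standard source of hardness for strong connectivity problems, see Eswaran and Tarjan [3], and see [4] for further results on such subgraphs. Turning Hamiltonicity into an arbitrarily large gap is the device of Sahni and Gonzalez [5] for the traveling salesman problem. Making private transport expensive and charging for it across a cut is already done in [2]. Our contribution is the observation that these ideas settle MSP directly, with no analysis of routing costs.

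Section 2 recalls the model. Section 3 gives the reduction and deduces both theorems. Membership in NP is checked in the Appendix.

## 2 Model

We use the model of [2]. An instance has a directed graph $G=(V,E)$ with edge lengths $w$, integer demands $D(s,t)$ with $D(v,v)=0$, a budget $B$, and modes $0,\dots,m$. Mode $0$ is private transport. Per passenger and unit of length it takes time $\tau_0$ and energy $\eta_0$, and it is available on all edges free of charge and without limit. A vehicle of a public mode $i\ge1$ holds $k_i$ passengers. Per unit of length it costs $c_i$, consumes energy $\eta_i$ and takes time $\tau_i$. All data are nonnegative rationals, encoded in binary. A pair $\kappa=(s,t)$ with positive demand is a *commodity*.

A *solution* $X=(F,L,M)$ has three parts:

- for each commodity $\kappa=(s,t)$, a possibly fractional $s$-$t$-flow $F_\kappa:E\to\mathbb R_{\ge0}$ of value $D(s,t)$;
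- a *layout* $L$, which puts $L(e)_i\in\mathbb Z_{\ge0}$ vehicles of mode $i\ge 1$ on edge $e$;
- a *modal split* $M$, which divides $F_\kappa(e)$ among the modes in nonnegative shares $M_\kappa(e)_0,\dots,M_\kappa(e)_m$ summing to $1$.

Write $x_{\kappa,e,i}:=F_\kappa(e)M_\kappa(e)_i$, so that $x_{e,i}:=\sum_\kappa x_{\kappa,e,i}$ is the number of passengers using mode $i$ on $e$. The solution is *feasible* if it respects the budget and the capacities:

$$\sum_e w(e)\sum_{i\ge1}c_iL(e)_i\le B,\qquad x_{e,i}\le k_iL(e)_i\quad(e\in E,\ i\ge1). \tag{1}$$

Its *travel time* and *energy consumption* are

$$\mathrm T(X)=\sum_e w(e)\sum_{i\ge0}\tau_i x_{e,i},\qquad \mathrm H(X)=\sum_e w(e)\Big(\eta_0x_{e,0}+\sum_{i\ge1}\eta_iL(e)_i\Big). \tag{2}$$

Bounding both objectives gives the decision problem.

> **MSP**
>
> *Instance:* The data above and bounds $a,b\ge0$.
>
> *Question:* Is there a feasible $X$ with $\mathrm T(X)\le a$ and $\mathrm H(X)\le b$?

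## 3 Complexity Analysis

The only hardness result we need for the two theorems is the NP-completeness of the following problem, due to Karp [6].

> **Directed Hamiltonian Cycle (DHC)**
>
> *Instance:* A directed graph $G=(V,E)$ with $n=|V|\ge3$.
>
> *Question:* Is $G$ *Hamiltonian*, i.e. does some directed cycle visit every node exactly once?

For such a graph and an integer $q\ge1$, let $J(G,q)$ consist of $G$ itself, with $w(e)=1$ on all edges, $D(u,v)=1$ for all $u\ne v$, and

$$m=1,\qquad \tau_0=\tau_1=\eta_1=c_1=1,\qquad k_1=n^2,\qquad B=n,\qquad \eta_0=2q.$$

**Lemma 3.1.**

a) *If $G$ is Hamiltonian, then $J(G,q)$ has a feasible solution with $\mathrm T\le n^3$ and $\mathrm H=n$.*

b) *If $G$ is not Hamiltonian, then every feasible solution of $J(G,q)$ has $\mathrm H>qn$.*

*Proof.* a) Put one vehicle on each edge of a Hamiltonian cycle, and send every passenger along the cycle to their destination in mode $1$. Cost and energy both equal $n$. There are fewer than $n^2$ passengers, and each follows a path with fewer than $n$ edges. Hence the capacities are respected and $\mathrm T\le n^3$.

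b) Take a feasible solution and let $E':=\{e\mid L(e)_1\ge1\}$. The budget gives $|E'|\le n$. If $(V,E')$ were strongly connected, every node would have at least one, and hence exactly one, entering and one leaving edge in $E'$. Being connected, $E'$ would then be a Hamiltonian cycle.

So there is a node whose set $S$ of reachable nodes in $(V,E')$ satisfies $\emptyset\ne S\ne V$. No edge leaving $S$ carries a vehicle, so by (1) all traffic on these edges is private. There are $|S|(n-|S|)\ge n-1$ commodities from $S$ to $V\setminus S$, and by flow conservation each sends at least one unit over these edges. Since $n\ge3$,

$$\mathrm H\ \ge\ \eta_0\,(n-1)\ =\ 2q(n-1)\ >\ qn.\qquad\square$$

The case $q=1$ gives the main theorem, [2, Theorem 3.2].

**Theorem 3.2.** *MSP is NP-complete, and it stays so on instances with $m=1$, $\eta_1=\tau_1=1$, $w(e)=1$ for all $e\in E$ and $D(u,v)=1$ for all $u\ne v$.*

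*Proof.* Membership in NP is Lemma A.1. Given an instance $G$ of DHC, form $J(G,1)$ with $a=n^3$ and $b=n$. This takes polynomial time and meets all the stated restrictions. By Lemma 3.1, the result is a yes-instance if and only if $G$ is Hamiltonian. $\square$

Larger values of $q$ give inapproximability of the optimization version.

> **(MSP)**
>
> *Instance:* The data of Section 2 and a bound $a$, possibly $a=\infty$.
>
> *Task:* Among the feasible $X$ with $\mathrm T(X)\le a$, find one of minimum energy $\mathrm H^*$.

An *$\alpha$-approximation algorithm* runs in polynomial time and, whenever such solutions exist, returns one with $\mathrm H(X)\le\alpha\mathrm H^*$. The next statement is [2, Theorem 3.4], with the added restriction to unit demands.

**Theorem 3.3.** *Let $\alpha$ be computable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, (MSP) has no $\alpha(|V|)$-approximation algorithm, even for $a=\infty$ and under all the restrictions of Theorem 3.2.*

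*Proof.* Suppose there is such an algorithm, and let $G$ be an instance of DHC. We may assume that $G$ is strongly connected, as otherwise it is not Hamiltonian. Put $q:=\max\{1,\lceil\alpha(n)\rceil\}$. The instance $J(G,q)$ can be built in polynomial time, and it has a feasible solution because everybody can travel privately.

Let $X$ be the output of the algorithm on this instance with $a=\infty$. If $G$ is Hamiltonian, then $\mathrm H(X)\le q\mathrm H^*\le qn$ by Lemma 3.1 a). Otherwise $\mathrm H(X)>qn$ by Lemma 3.1 b). Comparing $\mathrm H(X)$ with $qn$ therefore decides DHC in polynomial time. $\square$

Because the graph is never modified, restrictions on DHC carry over to MSP. Plesník [7] proved that DHC is NP-complete on planar directed graphs with all in- and outdegrees at most two. Starting the two proofs from such graphs gives the following.

**Corollary 3.4.** *Theorems 3.2 and 3.3 remain true if, in addition, $G$ is planar and all its in- and outdegrees are at most two.*

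The value of $\tau_0$ was never used, so it may be any nonnegative constant. The directed network design lemma [2, Lemma 3.1], which is of independent interest, is neither used nor reproved here.

## A Appendix

Membership in NP is left implicit in [2]. Since flows and modal splits are real-valued, we include the routine argument.

**Lemma A.1.** *MSP belongs to NP.*

*Proof.* The certificate is the layout $L$. Once $L$ is fixed, flow conservation, the constraints (1) and the bounds on (2) are linear in the variables $x_{\kappa,e,i}\ge0$. Any solution of this linear system gives back a solution of MSP. Indeed, set $F_\kappa(e)=\sum_i x_{\kappa,e,i}$ and $M_\kappa(e)_i=x_{\kappa,e,i}/F_\kappa(e)$, with $M_\kappa(e)=(1,0,\dots,0)$ where $F_\kappa(e)=0$. Feasibility of a rational linear system is decidable in polynomial time [8], so $L$ can be verified.

It remains to show that a yes-instance has a certificate of polynomial size. Under the restrictions of Theorem 3.2 this is immediate, since $L(e)_1\le\mathrm H\le b$.

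For general instances, cancel flow around directed cycles in each $F_\kappa$ while keeping $M$ fixed. This increases no $x_{\kappa,e,i}$. Each $F_\kappa$ is now a sum of path flows, so $x_{e,i}\le\Delta:=\sum_{s,t}D(s,t)$. We can therefore replace $L(e)_i$ by $\min\{L(e)_i,\lceil\Delta/k_i\rceil\}$, or by $0$ if $k_i=0$. This preserves (1), increases neither objective, and yields a layout of polynomial encoding length. $\square$
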